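# Optimal oracle inequalities for fixed-point equations beyond Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman operator of a discounted Markov reward process is a contraction in every space $L^p(\xi)$, where $\xi$ is the stationary distribution. For $p=2$, a misspecified approximating class inflates the error by the square root of the horizon $H=1/(1-\gamma)$, and this is unavoidable when the state space is large. We ask what replaces this factor in other norms, and determine it exactly for every $p\in[1,\infty)$ and every discount factor. It has order $H^{1/p}$ for $p\le 2$ and order $\min\{\sqrt{pH},H\}$ for $p\ge2$. A tuning-free estimator attains the exact constant, with a statistical error that is optimal up to an iterated logarithm. The matching lower bound holds for finite Markov chains with a single feature. When $p\ne2$, the projected fixed point has no finite approximation factor, and every proper estimator is strictly suboptimal at long horizons. For general Banach spaces, we show that the order of the factor is governed by the modulus of smoothness.

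## 1 Introduction

Many estimation problems ask for the solution $v^*$ of an equation
$$v=Lv+b \tag{1}$$
from $n$ random observations of $(L,b)$, in a space of dimension $D\gg n$. One then fixes a small class $\mathcal W$ of candidates, such as a ball in a low-dimensional subspace, and seeks an *oracle inequality*
$$\|\hat v_n-v^*\|\le \alpha\cdot\inf_{w\in\mathcal W}\|w-v^*\|+\varepsilon_n, \tag{2}$$
with a statistical error $\varepsilon_n$ that does not depend on $D$. The number $\alpha$ is the *approximation factor*.

Suppose that $L$ is a $\gamma$-contraction of a Hilbert space. Tsitsiklis and Van Roy [TV97] showed that the projected fixed point achieves $\alpha=(1-\gamma^2)^{-1/2}$. Mou, Pananjady and Wainwright [MPW20] refined this bound using the compression of $L$ to the subspace, and proved that it cannot be improved when $D\gtrsim n^2$.

The square root in this factor comes from the Pythagorean theorem. Yet the main application, policy evaluation, does not single out a Hilbert norm. There $L=\gamma P$ for a Markov kernel $P$ with stationary distribution $\xi$, so $L$ is a $\gamma$-contraction in every $L^p(\xi)$. Small $p$ tolerates features that fail badly on rare states, while large $p$ controls the tails of the error. This leads to our question: *what is the optimal approximation factor when the norm is not Hilbertian, and which estimator attains it?*

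### 1.1 Contributions and organization

We answer the question with a constant $\alpha_p(\kappa,\gamma)$ defined by a scalar extremal problem, where $\kappa\le\gamma$ measures one-step correlation in feature space.

- Theorem 1 gives an estimator satisfying (2) in $L^p(\xi)$ with leading constant exactly $\alpha_p(\kappa,\gamma)$, for arbitrary finite classes and for many exponents at once.
- Proposition 1 evaluates the constant. The exponent of the horizon is $1/\min\{p,2\}$.
- Theorem 2 shows that no estimator has a smaller factor. Thus the positivity of a Markov kernel, and its contractivity in all the other $L^p$ norms, give no gain even in the constant. Theorem 3 gives the lower bound for the statistical error.
- Theorem 4 shows that, as $\gamma\to1$, confining the estimate to the span of the class multiplies the optimal factor by an explicit constant, which exceeds one unless $p=2$.
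- Theorem 5 treats general Banach spaces, up to constant factors.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives applications, and Section 5 contains the proofs.

### 1.2 Related work

**Approximation factors for fixed-point equations.** The closest work is [MPW20], which builds on [TV97, YB10] and is confined to Hilbert norms. Its lower bound for Markov reward processes is sharp up to a universal constant. We take from it the idea of hiding the sign of the solution by a birthday argument. Amortila, Jiang and Szepesvári [AJS23] study off-policy factors in $L^2$ and $L^\infty$ with infinite data. The $L^p$ bounds of Munos [Mun07] depend on how well the class approximates Bellman updates, whereas (2) involves only $v^*$. In Banach spaces, the stochastic approximation analysis of [MKW+22] has no approximating class, and the residual minimization of [MZ20] uses the operator itself. We know of no earlier determination of the optimal factor for $\gamma>0$ and $1<p<\infty$, $p\neq2$.

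**Aggregation.** In density estimation under total variation, the optimal factor is $3$ for selection and $2$ for improper estimators [Yat85, BKM19]. Goldenshluger [Gol09] obtains the factor $3$ for $L^p$ aggregation in white noise by testing against norming functionals of differences of candidates. We use test functions of the same kind. Van der Laan, Syrgkanis and Kallus [LSK26] test Bellman residuals against such differences to obtain $L^2$ oracle inequalities. At $\gamma=0$, our constant is the norm of the centering operator, computed by Franchetti [Fra90]. The change of density in Lemma 2 is a standard device, used for that constant in [SS20].

**Online learning.** Our estimator follows the principle of defensive forecasting [VTS05]. It uses the multiplicative update of [CMS07] and mixes over learning rates as in [KE15].

### 1.3 Notation

Throughout, $p\in[1,\infty)$, $q$ is its conjugate exponent, and $\bar p=\max\{p,2\}$. We write $J_p(x)=|x|^{p-1}\operatorname{sign}(x)$ and $[k]=\{1,\dots,k\}$. A *norming functional* of $g\ne0$ is a functional $f$ of norm one with $\langle f,g\rangle=\|g\|$. If $\|g\|_p=1$, then $J_p(g)$ is one, and it is the only one when $p>1$.

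## 2 Background

### 2.1 Problem formulation

Except in Section 3.3, we take $L=\gamma P$ and $b=r$, where $\gamma\in[0,1)$ and $P$ is a Markov kernel with stationary distribution $\xi$. We observe i.i.d. triples $(s_t,R_t,s_t^+)$, $t\in[n]$, with $n\ge2$ and
$$s_t\sim\xi,\qquad s_t^+\sim P(s_t,\cdot),\qquad \mathbb E[R_t\mid s_t]=r(s_t).$$
None of $P,\xi,r$ is known. We are given a finite class $\mathcal W$, and we rescale so that $|R_t|\le1$ and $|w|\le1$ for all $w\in\mathcal W$. Subspaces are handled by covering in Section 4. Norms are taken under $\xi$, and the approximation error is
$$\delta_p=\min_{w\in\mathcal W}\|w-v^*\|_p .$$

For a linear space $\mathcal H$ of bounded functions, define
$$\kappa_p(\mathcal H)=\sup\{\langle f,Lg\rangle:\ g\in\mathcal H,\ \|g\|_p=1,\ f\text{ a norming functional of }g\}.$$
We always have $\kappa_p(\mathcal H)\le\gamma$. For $p=2$ this is the quantity $\kappa(M)$ of [MPW20]. Our results involve an upper bound $\kappa\in[0,\gamma]$ on it, and from now on $H=1/(1-\kappa)$. The choice $\kappa=\gamma$ is always valid.

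### 2.2 An example: failure of the projected fixed point

Let $P(s,\cdot)=\xi$ for all $s$, and let a single feature $\psi$ and the reward $r$ be odd under a symmetry of $\xi$. Then $v^*=r$, and the projected fixed point is the orthogonal projection $\Pi r$. For $1<p<\infty$ and $r\propto J_q(\psi)$, we have
$$\|\Pi r\|_p/\|r\|_p=\|\psi\|_p\|\psi\|_q/\|\psi\|_2^2 .$$
If $|\psi|=a^{-1/2}$ on a set of mass $a$ and $|\psi|=1$ elsewhere, this ratio is at least $\frac12a^{-|1/2-1/p|}$. The same holds for $p=1$, with $r$ supported on the small set. Letting $a\to0$ shows that the limit of temporal difference learning has no finite approximation factor for any $p\ne2$.

## 3 Main results

The central quantity is
$$\alpha_p(\kappa,\gamma)=\sup\left\{\frac{1}{\|X\|_p}\left\|X-\frac{\mathbb E[(1-Y)X]}{\mathbb E[1-Y]}\right\|_p:\ \|Y\|_q\le\gamma,\ \mathbb EY\le\kappa\right\}, \tag{3}$$
where $X\ne0$ and $Y$ are real random variables on an arbitrary probability space. It is at least $1$ and nondecreasing in both arguments.

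A variable $Z$ satisfies $\mathbb E[(1-Y)Z]=0$ for some $\|Y\|_q\le\gamma$ exactly when $|\mathbb EZ|\le\gamma\|Z\|_p$. By homogeneity, the worst-case constant is therefore
$$\alpha_p(\gamma):=\alpha_p(\gamma,\gamma)=\sup\left\{\frac{\|Z\|_p}{\|Z-1\|_p}:\ |\mathbb EZ|\le\gamma\|Z\|_p\right\}. \tag{4}$$

### 3.1 Upper bounds

Fix a finite set $\mathcal P\subset[1,\infty)$ of exponents. Let $\mathcal I$ be the set of triples $i=(w_i,p_i,\eta_i)$ with $w_i\in\mathcal W$, $p_i\in\mathcal P$ and $\eta_i\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2n\rceil}\}$. Start from weights $c_1(i)=1$. At step $t$, define a function $v_t$ state by state:
$$v_t(s)\in\arg\min_{v\in\mathbb R}\ \sum_{i\in\mathcal I}\frac{c_t(i)\eta_i}{p_i}\left|\frac{w_i(s)-v}{2}\right|^{p_i}. \tag{5a}$$
If the minimizers form an interval, take its midpoint. Note that $|v_t|\le1$.

Put $f_{t,i}=J_{p_i}((w_i-v_t)/2)$. The first-order condition for (5a) is
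$$\sum_i c_t(i)\,\eta_i\,f_{t,i}(s)=0\quad\text{for all }s. \tag{5b}$$
When $1\in\mathcal P$, we give $\operatorname{sign}(0)$ a value in $[-1,1]$ at each state so that (5b) holds. Now update the weights using the temporal difference:
$$\Delta_t=R_t+\gamma v_t(s_t^+)-v_t(s_t),\qquad c_{t+1}(i)=c_t(i)\Big(1+\tfrac13\eta_if_{t,i}(s_t)\Delta_t\Big). \tag{5c}$$
The output is $\hat v_n=\frac1n\sum_{t=1}^nv_t$.

#### 3.1.1 A finite-sample upper bound

Call a linear space $\mathcal H$ *admissible* if it contains $\mathcal W$ and every possible iterate $v_t$. The space of all bounded functions is admissible. If $\mathcal P=\{p\}$ and $\mathcal W$ lies in a subspace $\mathbb S$, then $\mathbb S$ is admissible in two cases. The first is $p=2$. The second is when $\mathbb S$ is spanned by functions with disjoint supports, as with a single feature or state aggregation.

**Theorem 1.** *Let $\Lambda=1+\log|\mathcal I|$. For every $p\in\mathcal P$ and every $\kappa\in[0,\gamma]$ such that $\kappa_p(\mathcal H)\le\kappa$ for some admissible $\mathcal H$,*
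$$\big(\mathbb E\|\hat v_n-v^*\|_p^p\big)^{1/p}\le\alpha_p(\kappa,\gamma)\,\delta_p+15\,\varepsilon_n,\qquad \varepsilon_n:=\left(\frac{H^2\Lambda}{n}\right)^{1/\bar p}. \tag{6}$$

The proof is in Section 5.1. The estimator uses neither $\kappa$ nor $\delta_p$, and the size of the state space does not enter the bound.

#### 3.1.2 Detailed discussion of the approximation factor

Define
$$\Theta_p(H)=\begin{cases}H^{1/p},&1\le p\le2,\\ \min\{\sqrt{pH},H\},&p>2,\end{cases}\qquad\quad B_p=\sup_{y\ne0}\frac{|1+y|^p-1-py}{|y|^p}\quad(p\le2).$$
The number $B_p$ is the sharp von Bahr–Esseen constant for martingales [Pin15].

**Proposition 1.** *(a) With $\kappa'=\min\{\kappa,\gamma^2\}$,*
$$\alpha_1(\kappa,\gamma)=1+\frac{1+\gamma}{1-\kappa},\qquad \alpha_2(\kappa,\gamma)^2=1+\frac{\gamma^2-\kappa'^2}{(1-\kappa')^2}.$$
*(b) For all $p,\kappa,\gamma$, we have $\frac15\Theta_p(H)\le\alpha_p(\kappa,\gamma)\le4\Theta_p(H)$.*

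*(c) We have*
$$\alpha_p(\gamma)\le\Big(\frac{B_p}{1-\gamma^p}\Big)^{1/p}\quad(p\le2),\qquad\alpha_p(\gamma)\le\Big(\frac{p-1}{1-\gamma^2}\Big)^{1/2}\quad(p\ge2),$$
*and in both cases the ratio of the two sides tends to $1$ as $\gamma\to1$.*

The proof is in Section 5.2. For $p=2$, part (a) is the factor of [MPW20], stated there for squared errors, at the scalar matrix $M=\kappa'$.

The two regimes have different causes. For $p<2$, the worst approximation errors are large and rare. For $p>2$, they are small and spread over all states. The square-root gain of the Hilbert theory survives for every fixed $p>2$, and disappears only when $p$ reaches the horizon.

### 3.2 Lower bounds

#### 3.2.1 Lower bounds on the approximation factor

**Theorem 2.** *Fix $p$, $0\le\kappa\le\gamma<1$ and $A<\alpha_p(\kappa,\gamma)$. There are $\delta_0>0$ and $D_0$ such that the following holds for all $n$ and all $\delta\in(0,\delta_0]$. There are a distribution $\xi$ on at most $D_0n^2$ states and a feature $\psi$ with $|\psi|\le1$ such that*
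$$\inf_{\hat v_n}\ \sup\ \mathbb E\|\hat v_n-v^*\|_p\ge A\delta .$$
*The infimum is over all estimators. The supremum is over processes with positive transition probabilities, stationary distribution $\xi$, $|R_t|\le1$, $\kappa_p(\operatorname{span}\psi)\le\kappa$, and $\delta_p\le\delta$ for $\mathcal W=\{\psi,-\psi\}$.*

The proof is in Section 5.3. The estimator may know $\xi$ and $\delta$. Since $\delta$ stays fixed as $n$ grows, Theorems 1 and 2 show that $\alpha_p(\kappa,\gamma)$ is the smallest factor compatible with a statistical error that vanishes uniformly over state spaces.

#### 3.2.2 Lower bounds on the estimation error

**Theorem 3.** *Suppose that $dH^2\le n$. There is a class $\mathcal W$ of $2^d$ functions, lying in a space $\mathbb S$ spanned by $d$ functions with disjoint supports, such that*
$$\inf_{\hat v_n}\ \sup\ \big(\mathbb E\|\hat v_n-v^*\|_p^p\big)^{1/p}\ge\frac1{32}\left(\frac{H^2d}{n}\right)^{1/\bar p}.$$
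*The supremum is over processes with $|R_t|\le1$, $v^*\in\mathcal W$ and $\kappa_p(\mathbb S)\le\kappa$.*

The proof is in Section 5.4. For $\mathcal P=\{p\}$ we have $\Lambda\lesssim d+\log\log_2 n$, so the remainder in (6) is optimal apart from the iterated logarithm.

#### 3.2.3 Proper estimators

Call an estimator *proper* if it takes values in $\operatorname{span}\mathcal W$. The estimator (5) is usually improper. Let $C_p=\alpha_p(0)$ be the norm of $X\mapsto X-\mathbb EX$ on $L^p[0,1]$. Then $1\le C_p\le2$, and $C_p=1$ only for $p=2$ [Fra90, SS20].

**Theorem 4.** *Take $\kappa=\gamma$.*

*(a) From $2n$ observations, one can construct $\hat u$ in the convex hull of $\mathcal W$ with*
$$\big(\mathbb E\|\hat u-v^*\|_p^p\big)^{1/p}\le\big(C_p\alpha_p(\gamma)+3\big)\delta_p+30\varepsilon_n+6\Big(\frac{\log|\mathcal W|}{n}\Big)^{1/(2p)}.$$
*(b) For each $A<C_p\alpha_p(\gamma)-3$, there are $N$, $D_0$ and $\delta>0$ with the following property. For every $n$, there is a class of $N$ functions on at most $D_0n^2$ states for which every proper estimator has $\mathbb E\|\hat v_n-v^*\|_p\ge A\delta$ on some process with $\delta_p\le\delta$.*

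The proof is in Section 5.5. The ratio of the optimal proper and improper factors therefore tends to $C_p$ as $\gamma\to1$.

### 3.3 General Banach spaces

Let $\mathbb X$ be a Banach space of dimension at least two. Its modulus of smoothness is
$$\rho_{\mathbb X}(t)=\sup\big\{\tfrac12(\|g+x\|+\|g-x\|)-1:\ \|g\|=1,\ \|x\|=t\big\}.$$
This function is convex and strictly increasing, with $\rho_{\mathbb X}(0)=0$ and $\rho_{\mathbb X}(t)\ge t-1$. Put $t_{\mathbb X}=\rho_{\mathbb X}^{-1}(1-\gamma)\le2$.

Consider equation (1) with any $\|L\|\le\gamma$, and let $\mathcal W$ be a finite subset of the unit ball. We observe i.i.d. pairs $(L_i,b_i)$. For all $\|f\|_*\le1$ and $\|u\|\le1$, we assume that $f(L_iu+b_i)$ has mean $f(Lu+b)$ and variance at most $\sigma^2$.

**Theorem 5.** *(a) There is a universal constant $c$ such that, for $\zeta\in(0,1/2)$ and $n\ge c\log(|\mathcal W|/\zeta)$, some estimator satisfies, with probability at least $1-\zeta$,*
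$$\|\hat v_n-v^*\|\le\Big(1+\frac{16}{t_{\mathbb X}}\Big)\min_{w\in\mathcal W}\|w-v^*\|+\frac{c\sigma}{1-\gamma}\sqrt{\frac{\log(|\mathcal W|/\zeta)}{n}}.$$
*(b) Let $E$ be a Banach space of dimension at least two, and let $\mathbb X=L^2(\xi;E)$ with $\xi$ uniform on $4n^2$ points. For $\gamma\ge1/2$ and $\delta\in(0,t_E]$, there is a two-element class for which every estimator has risk at least $\delta/(6t_E)$ on some instance with $\sigma^2=5$ and approximation error at most $\delta$.*

The proof is in Section 5.6. For each $E$ there is a constant $C$ with $\rho_E\le\rho_{L^2(E)}\le C\rho_E$ [LT79, Theorem 1.e.9]. So the optimal factor in the spaces $L^2(\xi;E)$ has order $1/\rho_E^{-1}(1-\gamma)$. It is $o(1/(1-\gamma))$ exactly when $E$ is uniformly smooth, and it has the Hilbert order exactly when $\rho_E(t)=O(t^2)$.

## 4 Consequences for specific models

### 4.1 Linear function approximation

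Let $\mathbb S$ be a $d$-dimensional space of bounded functions. Its unit ball in the supremum norm has a $(1/n)$-net $\mathcal W$ of size at most $(3n)^d$. Run (5) on this net with $\mathcal P=\{p\}$.

**Corollary 1.** *With $\kappa$ as in Theorem 1 and a universal constant $c$,*
$$\big(\mathbb E\|\hat v_n-v^*\|_p^p\big)^{1/p}\le\alpha_p(\kappa,\gamma)\inf_{w\in\mathbb S,\,|w|\le1}\|w-v^*\|_p+c\left(\frac{H^2d\log n}{n}\right)^{1/\bar p}.$$

Indeed, discretization adds at most $4H/n$ to (6), and the remainder absorbs this when $H^2\le n$. Otherwise the claim follows from $|\hat v_n|\le1$.

### 4.2 The error at a random state

Take $\mathcal P=\{2,\dots,n\}$ and $\kappa=\gamma$. Theorem 1, Proposition 1(c) and Markov's inequality give the following.

**Corollary 2.** *For each $p\in\mathcal P$, with probability at least $1-e^{-p}$ over the data and an independent state $s\sim\xi$,*
$$|\hat v_n(s)-v^*(s)|\le3\sqrt{pH}\,\min_{w\in\mathcal W}\|w-v^*\|_\infty+45\,(H^2\Lambda/n)^{1/p}.$$

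A uniform approximation error is thus amplified on the scale $\sqrt H$, with Gaussian tails.

### 4.3 Optimal stopping

Given a known stopping reward $|G|\le1$, the continuation value $v^*$ solves the nonlinear equation $v=r+\gamma P\max\{G,v\}$ [TV99].

**Corollary 3.** *If $v_t(s_t^+)$ is replaced by $\max\{G,v_t\}(s_t^+)$ in (5c), then (6) holds with $\kappa=\gamma$.*

The one change needed in the proof is given at the end of the argument for Theorem 1.

## 5 Proofs

### 5.1 Proof of Theorem 1

Fix $p\in\mathcal P$ and a minimizer $w$ in the definition of $\delta_p$. Write $f_t=J_p((w-v_t)/2)$ and
$$U=\frac1{3n}\sum_{t=1}^n\mathbb E\langle f_t,(I-L)(v^*-v_t)\rangle,\qquad V=\frac1n\sum_{t=1}^n\mathbb E\|f_t\|_2^2\le1.$$
We use two lemmas, one statistical and one geometric.

**Lemma 1.** *We have $U\le3\sqrt{V\Lambda/n}+2\Lambda/n$.*

**Lemma 2.** *On any probability space, let $\|g\|_p=1$, let $f$ be a norming functional of $g$, and let $h$ satisfy $\|h\|_q\le\gamma$ and $\langle h,g\rangle\le\kappa$. If $x\in L^p$ and $a,\tau\ge0$ satisfy $\langle f-h,x+ag\rangle\le\tau$, then*
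$$\|x+ag\|_p\le\alpha_p(\kappa,\gamma)\|x\|_p+H\tau .$$

We apply Lemma 2 on the product space of the data, a uniform index $t\in[n]$, and an independent state $s\sim\xi$. The operator $L$ acts on the last variable and has norm at most $\gamma$. Set $e=v^*-v_t$ and $x=v^*-w$, and let $2u$ be the norm of $w-v_t$ on this space. Then $u\le1$ and $\|x\|_p=\delta_p$. By Jensen's inequality, the left side of (6) is at most $\|e\|_p$.

If $u\le\varepsilon_n$, then $\|e\|_p\le\delta_p+2\varepsilon_n$ and we are done. Otherwise, put
$$g=(w-v_t)/(2u),\qquad f=u^{1-p}f_t,\qquad h=L^*f.$$
Then $e=x+2ug$, the functional $f$ norms $g$, and $\|h\|_q\le\gamma$. Since $w-v_t\in\mathcal H$ for every $t$ and every realization of the data, integrating the definition of $\kappa_p(\mathcal H)$ gives $\langle h,g\rangle\le\kappa$. Moreover, $\langle f-h,e\rangle=3u^{1-p}U$.

For $p\le2$, Jensen's inequality gives $V\le u^{2p-2}$. For $p\ge2$, the bound $|w-v_t|\le2$ gives $V\le u^p$. In both cases $V\le u^{2p-\bar p}$. By Lemma 1, the hypothesis of Lemma 2 holds with
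$$\tau=9u^{1-\bar p/2}\sqrt{\Lambda/n}+6u^{1-p}\Lambda/n .$$
Since $\varepsilon_n<u\le1$, $H\ge1$ and $H^2\Lambda/n=\varepsilon_n^{\bar p}$, we get $H\tau\le9\varepsilon_n+6\varepsilon_n^{1-p+\bar p}\le15\varepsilon_n$. This proves (6).

For Corollary 3, let $T$ be the nonlinear Bellman map. The term $Le$ is replaced by $Tv^*-Tv_t$, whose norm is at most $\gamma\|e\|_p$. Taking $h$ to be $\gamma$ times a norming functional of $e$ gives $\langle f-h,e\rangle\le3u^{1-p}U$, and the rest is unchanged. ∎

#### 5.1.1 Proof of Lemma 1

Since $|\Delta_t|\le3$, $|f_{t,i}|\le1$ and $\eta_i\le1/2$, the weights stay positive. By (5b), their sum never changes, so $c_{n+1}(i)\le|\mathcal I|$.

Apply this to $i=(w,p,\eta)$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$:
$$\frac13\sum_tf_t(s_t)\Delta_t\le\frac\Lambda\eta+\eta\sum_tf_t(s_t)^2 .$$
The functions $f_t$ and $v_t$ are determined by the first $t-1$ observations. Given those observations and $s_t$, the mean of $\Delta_t$ is $((I-L)(v^*-v_t))(s_t)$. Hence $U\le\Lambda/(n\eta)+\eta V$ for every $\eta$ in the grid.

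Let $\eta_*=\sqrt{\Lambda/(nV)}\ge n^{-1/2}$. If $\eta_*<1/2$, the grid contains a point of $[\eta_*,2\eta_*]$, which gives $U\le3\sqrt{V\Lambda/n}$. Otherwise $\eta=1/2$ gives $U\le2\Lambda/n+\sqrt{V\Lambda/n}$. ∎

#### 5.1.2 Proof of Lemma 2

Write $\alpha=\alpha_p(\kappa,\gamma)$ and $a_0=-\langle f-h,x\rangle/(1-\langle h,g\rangle)$. We claim that
$$\|x+a_0g\|_p\le\alpha\|x\|_p. \tag{7}$$
For $p=1$, this follows from $|a_0|\le(1+\gamma)H\|x\|_1$ and Proposition 1(a).

Let $p>1$, and suppose first that $g\neq0$ almost surely. Under the probability measure with density $|g|^p$, the variables $X=x/g$ and $Y=h/f$ satisfy
$$\|X\|_p=\|x\|_p,\quad\|Y\|_q=\|h\|_q,\quad\mathbb EY=\langle h,g\rangle,\quad\mathbb E[(1-Y)X]=\langle f-h,x\rangle .$$
So (7) is an instance of (3). For general $g$, replace its zero values by $\pm\epsilon$, with sign opposite to that of $h$, and renormalize. This preserves $\langle h,g\rangle\le\kappa$ because $\kappa\ge0$. As $\epsilon\to0$, the modified function and its norming functional converge to $g$ and $f$, which gives (7).

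The hypothesis of the lemma reads $(1-\langle h,g\rangle)(a-a_0)\le\tau$, so $a\le a_0+H\tau$. Let $a_1=\min\{a,\max\{a_0,0\}\}$. Then $a_1$ lies between $0$ and $a_0$, so convexity, (7) and $\alpha\ge1$ give $\|x+a_1g\|_p\le\alpha\|x\|_p$. Since $0\le a-a_1\le H\tau$, the lemma follows. ∎

### 5.2 Proof of Proposition 1

Write $\mu=\mathbb EY$ and $QX=\mathbb E[(1-Y)X]/(1-\mu)$. Then $Q$ is a projection onto the constants, with $\|Q\|=\|1-Y\|_q/(1-\mu)$. We use the sharp smoothness inequality [BCL94]
$$\|1+X\|_p^2\le1+2\mathbb EX+(p-1)\|X\|_p^2\qquad(p\ge2), \tag{8}$$
which is reversed for exponents in $(1,2]$.

**Part (a).** For $p=1$, we have $\|I-Q\|\le1+(1+\gamma)H$. For the converse, let $X$ be the indicator of an event of vanishing probability, and let $Y=-\gamma$ on this event and $Y=\kappa$ off it.

For $p=2$, a nontrivial projection satisfies $\|I-Q\|=\|Q\|$. Given $\mu$, the largest value of $\|Q\|^2$ is $1+(\gamma^2-\mu^2)/(1-\mu)^2$. Its derivative in $\mu$ has the sign of $\gamma^2-\mu$, so the maximum over $\mu\le\kappa$ is at $\kappa'$.

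**Part (b), upper bound.** We use $\|I-Q\|\le1+\|Q\|$. The case $p=1$ follows from (a). For $1<p\le2$, Clarkson's inequality gives
$$\Big\|\frac{1-Y}2\Big\|_q^q\le1-\Big(\frac{1+\mu}2\Big)^q\le\frac q2(1-\mu),$$
so $\|Q\|\le3H^{1/p}$. For $p>2$, the reverse of (8) with exponent $q$ gives $\|1-Y\|_q^2\le2(p-1)(1-\mu)$. Since also $\|1-Y\|_q\le2$, we get $\|Q\|\le2\Theta_p(H)$.

**Part (b), lower bound.** By monotonicity it suffices to bound $\alpha_p(\kappa)$ using (4). We may assume $H\ge2$, since $\alpha_p\ge1$.

For $p\le2$, let $Z-1$ equal $\pm(t/a)^{1/p}$ with probability $a/2$ each, and $0$ otherwise. Then $\mathbb EZ=1$, $\|Z-1\|_p^p=t$, and $\|Z\|_p^p\to1+t$ as $a\to0$. Letting $t$ decrease to $\kappa^{-p}-1$ gives $\alpha_p(\kappa)^p\ge1/(1-\kappa^p)\ge H/p$.

For $p>2$, let $k$ be the largest even integer not exceeding $\min\{p,H\}$. Let $Z=1\pm t$ with equal probabilities, where $t^2=12/(kH)$. Then
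$$\|Z\|_p^k\ge\mathbb EZ^k\ge1+k^2t^2/4=1+3k/H\ge4^{k/H}\ge\kappa^{-k}.$$
So $Z$ is feasible, and $\alpha_p(\kappa)\ge1/t\ge\Theta_p(H)/5$.

**Part (c).** Let $Z$ be feasible in (4). For $p\le2$, the definition of $B_p$ and the inequality $1+p(z-1)\le|z|^p$ give
$$\|Z\|_p^p\le|\mathbb EZ|^p+B_p\|Z-1\|_p^p.$$
For $p\ge2$, inequality (8) gives $\|Z\|_p^2\le(\mathbb EZ)^2+(p-1)\|Z-1\|_p^2$. Substituting $|\mathbb EZ|\le\gamma\|Z\|_p$ yields both upper bounds.

For sharpness, we use one-parameter families for which $\gamma=\mathbb EZ/\|Z\|_p$ tends continuously to $1$. For $p<2$, fix $y$ with $\phi:=|1+y|^p-1-py>0$. Let $Z=1+y$ with probability $a$ and $Z=1$ otherwise. As $a\to0$, we have $1-\gamma^p\sim a\phi$, $\|Z-1\|_p^p=a|y|^p$ and $\|Z\|_p\to1$. Now optimize over $y$. For $p\ge2$, take $Z=1\pm t$, for which $1-\gamma^2\sim(p-1)t^2$ as $t\to0$. ∎

### 5.3 Proof of Theorem 2

A *blocked chain* is a finite Markov chain $(P,\xi)$ with a partition of its states into blocks, such that $\xi(s)$ and the row $P(s,\cdot)$ depend only on the block of $s$. For a function $e$, let $\bar e$ be its blockwise average. The first lemma realizes a near-extremizer of (3) in such a chain.

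**Lemma 3.** *For each $A<\alpha_p(\kappa,\gamma)$, there is a blocked chain with positive transition probabilities, and there are functions $e\ne g$ with $g$ constant on blocks, such that*
$$\gamma Pe=\bar e,\qquad\|e\|_p>A\|e-g\|_p,\qquad\kappa_p(\operatorname{span}g)\le\kappa .$$

The second lemma hides everything inside the blocks. Given a blocked chain on $\Omega$, split each state into $m$ copies, with the copy chosen uniformly at each transition. Relabel the states by a uniformly random permutation $\pi$ of $\Omega\times[m]$ that preserves $B\times[m]$ for every block $B$. The stationary distribution, and all functions constant on blocks, do not depend on $\pi$. Given a reward function $|r|\le1$, let $R_t\in\{\pm1\}$ have mean $r(s_t)$, independently of $s_t^+$ given $s_t$.

**Lemma 4.** *Suppose that $r_1,\dots,r_N$ have the same blockwise averages. The corresponding permutations $\pi_1,\dots,\pi_N$ and data sets can be coupled so that, with probability at least $1-2n^2/m$, all $N$ data sets coincide and each $\pi_j^{-1}$ differs from $\pi_1^{-1}$ on at most $2n$ states.*

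Take $(e,g)$ from Lemma 3, scaled so that $\|e-g\|_p=\delta$. Choose $\delta_0$ so that $|e|,|g|\le1/2$ whenever $\delta\le\delta_0$. Let $\psi=g$ and $r_\pm=\pm(e-\bar e)$. Both rewards have blockwise average zero. Since $\gamma Pe=\bar e$, the value functions are $v^*_\pm=\pm e\circ\pi_\pm^{-1}$, which lie at distance $\delta$ from $\pm\psi$.

Each state has mass at most $1/m$. On the event of Lemma 4, an estimator returns the same output for both signs, while
$$\|v_+^*-v_-^*\|_p\ge2\|e\|_p-2\|e\|_\infty(2n/m)^{1/p}.$$
Take $m=m_0n^2$. The risk, averaged over signs and permutations, is at least
$$(1-2/m_0)\big(\|e\|_p-\|e\|_\infty(2/m_0)^{1/p}\big).$$
This exceeds $A\delta$ for a large $m_0$ that depends on neither $n$ nor $\delta$. ∎

#### 5.3.1 Proof of Lemma 3

The variable $Y$ in (3) is signed and is bounded only in $L^q$, whereas $P$ must be positive and must preserve $\xi$. We reconcile these requirements by repeating the extremal pair on many scales, with a power-law distribution of index $p$ over the scales. The mechanism is the one behind Kesten's power laws for multiplicative recursions [Kes73].

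**Step 1: a finite extremal pair.** Choose $(X,Y)$ whose ratio in (3) exceeds $A$. We make three small perturbations, each preserving this property.

- If $\gamma>0$, replace $Y$ by $(1-\epsilon)Y-\epsilon\gamma/2$, so that both constraints become strict.
- Realize the pair on $[0,1]$ and average it over $k$ equal intervals, with $k$ large.
- Add a small constant to $X$, so that $QX\ne0$.

Let $(y_j,z_j)_{j\in[k]}$ be the values of $Y$ and $1-X/QX$, and let $\mathbb E_j$ denote the average over $j$. Then
$$\mathbb E_j[y_jz_j]=\mathbb E_jz_j,\qquad\|z\|_p>A\|z-1\|_p>0. \tag{9}$$
If $\gamma>0$, we also have $\|y\|_q<\gamma$ and $\mathbb E_jy_j<\kappa$. If $\gamma=0$, then $y=0$.

Next, we find $\theta\in(0,1)$, $\lambda>1$, integers $a_j$ and numbers $\beta_j\in[-1,1]$ such that $u_j=\lambda^{a_j}$ satisfies
$$\mathbb E_ju_j^p\le1,\qquad y_j=\gamma\theta\beta_ju_j^{p-1}. \tag{10}$$
If $p=1$ or $\gamma=0$, take $a_j=0$ and $\theta$ close to $1$. Otherwise the numbers $(|y_j|/\gamma)^{1/(p-1)}$ have $p$-th moment less than $1$. For $\lambda$ close to $1$, we can choose powers $u_j$ of $\lambda$ strictly above them while keeping $\mathbb E_ju_j^p\le1$. Then take $\theta$ close to $1$.

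**Step 2: the chain.** Let $a=\max_j|a_j|$ and let $K$ be a large integer. The states are triples $(\varsigma,l,j)$ with sign $\varsigma\in\{\pm1\}$, level $l\in\{1-a,\dots,K+a\}$ and label $j\in[k]$. Set $\xi(\varsigma,l,j)\propto\lambda^{-pl}$.

Call the levels in $[K]$ *interior* and the others *boundary* levels. An interior level consists of two blocks, one for each sign. A boundary level is a single block.

Define a kernel $P_0$ that vanishes on boundary rows and, for interior $l$, has the entries
$$P_0\big((\varsigma,l,j_0),(\varsigma',l-a_j,j)\big)=\frac{\theta u_j^p}{k}\cdot\frac{1+\varsigma\varsigma'\beta_j}{2}.$$
By (10), its row sums are at most $\theta$. A state $(\varsigma',l',j)$ receives mass only from level $l'+a_j$. Summing over $\varsigma$ and $j_0$, the unnormalized mass it receives is $\lambda^{-p(l'+a_j)}\theta u_j^p=\theta\lambda^{-pl'}$ if that level is interior, and zero otherwise.

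Hence $\xi-\xi P_0$ is strictly positive and symmetric in the sign. Let $\nu$ be its normalization, and put
$$P(s,s')=P_0(s,s')+\big(1-(P_0\mathbf 1)(s)\big)\nu(s'). \tag{11}$$
This is a blocked chain with positive entries and stationary distribution $\xi$. On functions that are odd in $\varsigma$, the kernels $P$ and $P_0$ agree.

**Step 3: the functions.** Let
$$e(\varsigma,l,j)=\varsigma\lambda^lz_j,\qquad g(\varsigma,l,j)=\varsigma\lambda^l\,\mathbf 1\{l\in[K]\}.$$
At an interior state, (9) and (10) give
$$\gamma Pe=\varsigma\lambda^l\,\mathbb E_j[\gamma\theta\beta_ju_j^{p-1}z_j]=\varsigma\lambda^l\,\mathbb E_j[y_jz_j]=\varsigma\lambda^l\,\mathbb E_jz_j=\bar e .$$
At a boundary state, $Pe=0=\bar e$.

In a $p$-th moment, the factor $\lambda^{pl}$ cancels the weight $\lambda^{-pl}$. Therefore
$$\frac{\|e\|_p^p}{\|e-g\|_p^p}=\frac{(K+2a)\|z\|_p^p}{K\|z-1\|_p^p+2a\|z\|_p^p},$$
and (9) gives $\|e\|_p>A\|e-g\|_p$ for large $K$. In the same way,
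$$\frac{\langle J_p(g),\gamma Pg\rangle}{\|g\|_p^p}=\frac1K\sum_{l=1}^K\mathbb E_j\big[y_j\mathbf 1\{l-a_j\in[K]\}\big]\longrightarrow\mathbb E_jy_j .$$
The left side is thus at most $\kappa$ for large $K$; when $\gamma=0$ it is zero. For $p=1$, the choice of norming functional does not matter, because $Pg=0$ wherever $g=0$. ∎

#### 5.3.2 Proof of Lemma 4

First work in the original blocked chain. Given its block, the state $s_t$ is uniform, so the law of $R_t$ given the block depends only on the blockwise average of the reward. Given the block, $s_t^+$ is independent of $(s_t,R_t)$. We can therefore use the same blocks, rewards and next states under all $N$ hypotheses. Under hypothesis $j$, draw the initial state $s_t^{(j)}$ from its conditional law given the block and $R_t$.

Use the same copy indices $i_t,i_t^+\in[m]$ under all hypotheses. With probability at least $1-2n^2/m$, these $2n$ indices are distinct. On that event, let $\tau_j$ exchange $(s_t^{(j)},i_t)$ with $(s_t^{(1)},i_t)$ for every $t$. These transpositions are disjoint, preserve blocks and fix all next states. Off the event, let $\tau_j$ be the identity.

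Draw $\pi_1$ independently of everything else, and set $\pi_j=\pi_1\circ\tau_j$. Each $\pi_j$ is uniform and independent of the samples drawn above, so the marginal laws are correct. On the event, the relabeled data sets coincide and $\tau_j$ moves at most $2n$ states. ∎

### 5.4 Proof of Theorem 3

Take states $(i,\pm)$, $i\in[d]$, of mass $\omega/(2d)$ each, and one more state of mass $1-\omega$. The chain stays in place with probability $\kappa/\gamma$ (zero if $\gamma=0$) and otherwise resamples from $\xi$. Let $\psi_i=\pm1$ on $(i,\pm)$ and $\psi_i=0$ elsewhere. Then $L\psi_i=\kappa\psi_i$, so $\kappa_p(\mathbb S)=\kappa$ for their span $\mathbb S$.

Let $\mathcal W$ consist of the functions $a\sum_i\varsigma_i\psi_i$ with $\varsigma\in\{\pm1\}^d$. For $v^*\in\mathcal W$, use $\pm1$ rewards with mean $v^*/H$. With $x=H^2d/n$, choose $(\omega,a)=(x/2,1/2)$ if $p\ge2$, and $(\omega,a)=(1/2,\sqrt x/2)$ otherwise.

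For sign vectors that differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $n(\omega/d)\cdot3a^2/H^2=3/8$. By Pinsker's inequality, under a uniform prior each sign is misjudged with probability at least $1/4$. If $\hat v_n(i,+)$ has the wrong sign, it contributes at least $a^p\omega/(2d)$ to the loss. Hence the average of $\mathbb E\|\hat v_n-v^*\|_p^p$ is at least $\omega a^p/8$, whose $p$-th root is at least $x^{1/\bar p}/32$. ∎

### 5.5 Proof of Theorem 4

**Part (a).** Compute $\hat v_n$ from the first half of the data. On the states $s_t$ of the second half, run exponential weights over $\mathcal W$. Let $u_t$ be the mean of $w$ under the current weights, and give $w$ the gain
$$|u_t-w|^p(s_t)-C_p^p\,|\hat v_n-w|^p(s_t).$$
The weighted mean of the gains is nonpositive, by the definition of $C_p$ applied to $X=w(s_t)-\hat v_n(s_t)$ with $w$ drawn from the weights.

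The gains lie in an interval of length $2\cdot4^p$, so the regret is at most $2\cdot4^p\sqrt{(n/2)\log|\mathcal W|}$ [CL06, Theorem 2.2]. Let $\hat u$ be the average of the $u_t$. Taking expectations and using Jensen's inequality, we get for every $w\in\mathcal W$
$$\big(\mathbb E\|\hat u-w\|_p^p\big)^{1/p}\le C_p\big(\mathbb E\|\hat v_n-w\|_p^p\big)^{1/p}+6\,(n^{-1}\log|\mathcal W|)^{1/(2p)}.$$
Choose the best $w$, and apply Theorem 1, the triangle inequality and $C_p\le2$.

**Part (b).** We may assume $\alpha_p(\gamma)>1$. Take the construction of Lemma 3 for some $A'\in(1,\alpha_p(\gamma))$. Fix $C'\in(0,C_p)$ and a finitely valued variable $X$ with $\|X\|_p=1$ and $\|X-\mathbb EX\|_p>C'$. For i.i.d. copies $X_1,\dots,X_N$ with average $\bar X$ and $N$ large, there is $\epsilon>0$ such that
$$\|t\bar X-X_1\|_p\ge C'\quad\text{whenever }|t-1|\le\epsilon . \tag{12}$$

Append $(X_1,\dots,X_N)$ to the state, and refine the blocks by its value. This vector is kept under the first term of (11) and is resampled under the second. The result is again a blocked chain, and $\gamma P(eX_j)=\bar eX_j$.

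Scale $(e,g)$ so that $\|g\|_pC'\le\epsilon/2$ and $|eX_j|,|gX_j|\le1/4$. Put $\delta=\|e-g\|_p$ and
$$w_j=\tfrac12+gX_j,\qquad v_j^*=\tfrac12+eX_j,\qquad r_j=\tfrac{1-\gamma}2+(e-\bar e)X_j .$$
Then $v_j^*$ is the value function of $r_j$, we have $\|v_j^*-w_j\|_p=\delta$, and the rewards $r_j$ share their blockwise averages.

Consider $v=\sum_ia_iw_i$, and let $t=\sum_ia_i$. Then
$$v-w_j=\tfrac{t-1}2+g\Big(\sum_ia_iX_i-X_j\Big).$$
The second term has a symmetric law, so $\|v-w_j\|_p$ is at least the norm of either term. The average over $j$ of $\|\sum_ia_iX_i-X_j\|_p$ is convex and permutation invariant in $(a_i)$, hence at least $\|t\bar X-X_1\|_p$. Using (12) when $|t-1|\le\epsilon$, and the first term otherwise,
$$\frac1N\sum_j\|v-w_j\|_p\ge C'\|g\|_p\ge C'(A'-1)\delta .$$

The functions $w_j$ are unaffected by relabeling. By Lemma 4 with $m=m_0n^2$, every proper estimator has average risk at least $(1-2/m_0)C'(A'-1)\delta-\delta$. The coefficient of $\delta$ can be made arbitrarily close to $C_p(\alpha_p(\gamma)-1)-1\ge C_p\alpha_p(\gamma)-3$. ∎

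### 5.6 Proof of Theorem 5

**Part (a).** We use a tournament in the style of Birgé [Bir06]. For distinct $v,w\in\mathcal W$ with midpoint $u$, choose a norming functional $f_{vw}=-f_{wv}$ of $w-v$, and let $\tau_{vw}=f_{vw}(Lu+b-u)$. With probability at least $1-\zeta$, antisymmetric median-of-means estimates of all these numbers are accurate to within $\epsilon=c'\sigma\sqrt{\log(|\mathcal W|/\zeta)/n}$, for a universal $c'$.

Say that $w$ *beats* $v$ if the estimate of $\tau_{vw}$ is positive. Let $\mathrm{rad}(v)$ be the largest distance from $v$ to a candidate that $v$ does not beat, including $v$ itself. Let $\hat v_n$ minimize $\mathrm{rad}$. Let $w$ be a best candidate, and put $x=v^*-w$ and $\delta=\|x\|$. Two candidates cannot beat each other, so $\|\hat v_n-w\|\le\mathrm{rad}(w)$.

It remains to show that $w$ beats every $v$ for which
$$a:=\tfrac12\|w-v\|>\max\{8\delta/t_{\mathbb X},\ 2\epsilon/(1-\gamma)\}.$$
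Put $g=w-u$, $e=v^*-u=g+x$ and $f=f_{vw}$. Since $\|g-x\|\ge f(g-x)=2a-f(e)$, the convexity of $\rho_{\mathbb X}$ gives
$$\|e\|-f(e)\le\|g+x\|+\|g-x\|-2a\le2a\rho_{\mathbb X}(\delta/a)\le(1-\gamma)a/4 .$$
Also $\|e\|\ge a-\delta\ge3a/4$. Hence
$$\tau_{vw}=f(e-Le)\ge f(e)-\gamma\|e\|\ge(1-\gamma)a/2>\epsilon ,$$
so $w$ beats $v$.

**Part (b).** We adapt the construction of [MPW20]. Since $\rho_E(3t_E)\ge3(1-\gamma)>1/\gamma-1$, there are $g,x\in E$ with $\|g\|=1$, $\|x\|=3t_E$ and
$$\Gamma:=\tfrac12(\|g+x\|+\|g-x\|)\ge1/\gamma.$$
Let $\phi_\pm$ be norming functionals of $g\pm x$, and put $a=\delta/(3t_E)$ and $m=2n^2$. Index the points by $(j,\varsigma)\in[m]\times\{\pm1\}$. For independent uniform signs $z,\epsilon_1,\dots,\epsilon_m$, define
$$Lu\equiv\frac g\Gamma\cdot\frac1{2m}\sum_{j,\varsigma}\phi_{\varsigma\epsilon_j}(u(j,\varsigma)),\qquad b(j,\varsigma)=za\varsigma\epsilon_jx .$$
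Then $\|L\|\le\gamma$ and $v^*(j,\varsigma)=za(g+\varsigma\epsilon_jx)$. This is within $\delta$ of the class of constant functions $\{\pm ag\}$.

Form $L_i$ by replacing the average over $j$ with one uniform index. Form $b_i$ by restricting $b$ to another, independent uniform index and multiplying by $m$. For $\|f\|_*\le1$ and $\|u\|\le1$, the second moments of $f(L_iu)$ and $f(b_i)$ are at most $1$ and $\delta^2\le4$, so $\sigma^2=5$ suffices.

With probability at least $1-n^2/m=1/2$, no index is used by both an $L_i$ and a $b_{i'}$. On this event, the law of the data does not depend on $z$. Averaging over the points is a contraction from $\mathbb X$ to $E$ that sends $v^*$ to $zag$. So the average risk is at least $a/2=\delta/(6t_E)$. ∎

## 6 Discussion

The square root in the Hilbert-space approximation factor is a consequence of smoothness of the norm. It persists in $L^p$ for $2\le p<\infty$ and weakens to the exponent $1/p$ below $2$. The projected fixed point, in contrast, is tied to $p=2$, as is the optimality of proper estimators at long horizons.

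We leave three questions open.

- For a $d$-dimensional subspace, our estimator runs over a net of size exponential in $d$. We do not know whether the exact factor can be attained in polynomial time.
- Our dependence on the instance is through one number $\kappa$, whereas [MPW20] use the whole compressed matrix. For overlapping features and $p\ne2$, our $\kappa$ must also be measured on a space larger than their span. A finer local theory may exist.
- Theorem 4 determines the proper factor only to within an additive $3$. Its exact value at a fixed $\gamma>0$ is not settled here.
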